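# Computational Complexity of Fertility Models: An Approximation Dichotomy for IBM Model 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Udupa and Maji (2006) showed that the sentence probability and the EM counts of IBM Model 3 are #P-hard to compute. They traced the difficulty to the fertility model, and asked which fertility distributions avoid it and whether algorithms for approximating the permanent can help. We determine when these quantities can be approximated, for two broad kinds of fertility model. For every smoothed family of fertility tables, either there is a fully polynomial randomized approximation scheme, or it is NP-hard to approximate the sentence probability within a factor exponential in the sentence length. No intermediate case occurs, even on the boundary. The same alternative holds for every family containing a distribution that decays more slowly than any inverse power of the factorial. There the approximable families are exactly the log-concave ones, unless NP = RP.

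## 1 Introduction

The IBM models of Statistical Machine Translation (Brown et al., 1993) explain a French sentence $\mathbf f=f_1\dots f_m$ by an English sentence $\mathbf e=e_1\dots e_l$ and a hidden alignment $\mathbf a:\{1,\dots,m\}\to\{0,\dots,l\}$, where $e_0$ is the null word. The *fertility* $\phi_i$ counts the positions aligned to $e_i$. Model 3 is the first of these models to give each English word a fertility distribution of its own.

$$P(\mathbf f,\mathbf a|\mathbf e)=\mathtt n(\phi_0|m-\phi_0)\prod_{i=1}^l\phi_i!\,\mathtt n(\phi_i|e_i)\prod_{j=1}^m\mathtt t(f_j|e_{a_j})\prod_{j:a_j\ne0}\mathtt d(j|a_j,m,l)$$

Table 1: IBM Model 3

Training the model calls for two sums over all alignments.

- **Conditional Probability.** Compute $P(\mathbf f|\mathbf e)=\sum_{\mathbf a}P(\mathbf f,\mathbf a|\mathbf e)$.
- **Expectation Evaluation.** Compute the expected lexicon, distortion, fertility and null counts under $P(\mathbf a|\mathbf f,\mathbf e)$.

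Udupa and Maji (2006) proved both tasks #P-hard. Their reductions give every word fertility one, so that the sum is a permanent, and permanents can be approximated (Jerrum et al., 2004). This leaves open the question that matters for training: for which fertility models can the sums be approximated with a guarantee?

We fix a family $\mathcal F$ of fertility distributions and leave all other parameters free. The answer depends on log-concavity and on a number $D(\mathcal F)\in[0,\infty]$, the *dispersion*. Informally, this is the largest variance-to-mean ratio of the words still to be generated once part of a sentence has been seen. A family is *smoothed* if its maximum fertilities are bounded and the probabilities of all fertilities up to the maximum are bounded away from zero. We prove the following.

1. If every member of $\mathcal F$ is **log-concave**, both tasks have a fully polynomial randomized approximation scheme (FPRAS).
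2. If some member is not log-concave and the **dispersion is infinite**, approximating $P(\mathbf f|\mathbf e)$ within $c^m$ is NP-hard for some $c>1$.
3. If $\mathcal F$ is smoothed and the **dispersion is finite**, both tasks have an FPRAS.
4. Consequently, **every smoothed family** is either approximable or exponentially inapproximable.
5. If $\mathcal F$ contains a **slowly decaying** distribution, such as a geometric, negative binomial or power law, then log-concavity alone decides between the two cases.

Our sums are Holant problems with hard constraints and unbounded degrees. Earlier work on approximating such problems gives sufficient conditions, including windability (McQuillan, 2013) and, for bounded degrees, log-concavity of $k!\,n(k)$ (Chen and Gu, 2024), (He et al., 2025). Negative binomial fertilities give the likelihood of Latent Dirichlet Allocation. There Sontag and Roy (2011) showed that sampling is easy for shape parameters above one and NP-hard for extremely small ones.

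The strongest recent algorithms count perfect matchings in general graphs (OpenAI, 2026a) and common bases of two matroids (OpenAI, 2026b), (Chen and Liu, 2026). Chen and Liu also treat subset convolutions of log-concave measures. Result 1 is close to their theorem, and we give a short direct proof of it. They show that their curvature condition cannot be weakened for general weight functions, but do not classify fixed families. Our main contribution is the matching pair of Results 2 and 3.

Section 2 defines the problems and Section 3 contains the proofs. Section 4 gives examples and describes the cases we do not settle. Section 5 concludes.

## 2 Problem Definition

An FPRAS returns, with probability at least $3/4$, an estimate within a factor $1\pm\epsilon$, in time polynomial in the input size and $1/\epsilon$.

A *law* is a non-zero summable sequence $n(0),n(1),\dots$ of non-negative rationals. Its normalization only rescales our sums, so we leave it free. We write
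$$N(z)=\sum_kn(k)z^k,\qquad g(k)=k!\,n(k).$$

- A law is *log-concave* if its support is an interval and $n(k)^2\ge n(k-1)n(k+1)$ for all $k\geq1$. A family is log-concave if all its members are.
- A law is *slowly decaying* if, for every $c>0$, we have $n(k)\ge k^{-ck}$ for infinitely many $k$.
- A family is *smoothed* if there are constants $K,R$ such that each member has support $\{0,\dots,K'\}$ for some $1\le K'\le K$, and its non-zero values are within a factor $R$ of each other.

Families may be infinite.

### 2.1 PROBABILITY-3($\mathcal F$) and COUNT-3($\mathcal F$)

These are the two tasks of Section 1 when $\mathtt n(\cdot|e_i)\in\mathcal F$ for all $i\ge1$. The other parameters are arbitrary non-negative rationals. The input lists each law up to the number of positions that its word can translate. For COUNT-3 we assume $P(\mathbf f|\mathbf e)>0$.

### 2.2 SUM($\mathcal F$)

An *instance* has $m\ge0$ positions, $l$ words with laws $n_i\in\mathcal F$, and weights $w_{ji}\ge0$. It has no null word. Its value is
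$$Z=\sum_{\mathbf a}\prod_jw_{ja_j}\prod_ig_i(\phi_i).$$
A word is *linear* if $N(z)=\beta_0+\beta_1z$ with $\beta_1>0$. An *extended instance* may contain linear words besides its *ordinary* words from $\mathcal F$. SUM($\mathcal F$) asks for the value of an extended instance.

We use two operations.

- *Cloning.* Words with the same column of weights act as one word whose generating function is the product of theirs. Indeed, $\sum_k\binom\phi k g(k)g'(\phi-k)=\phi!\,[z^\phi]N(z)N'(z)$ for laws $n$ and $n'$.
- *Forcing.* A position with weight 1 for word $i$ and weight 0 elsewhere replaces $g_i(k)$ by $g_i(k+1)$.

### 2.3 Dispersion

Let $Z(s)$ be the value of an instance after $s_i$ further positions are forced to word $i$, for each $i$. With $s!=\prod_i s_i!$, put
$$A(z)=\sum_{s\in\mathbb N^l}Z(s)\frac{z^s}{s!}=\prod_{j=1}^m\Big(\sum_iw_{ji}\partial_i\Big)\prod_{i=1}^lN_i(z_i).$$
Suppose that each $z_i\ge0$ is below the radius of convergence of $N_i$ and that $A(z)>0$. The *surplus* is the random vector $s$ with probabilities proportional to $Z(s)z^s/s!$. The dispersion $D(\mathcal F)$ is the least $D$ such that
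$$\operatorname{Var}(u\cdot s)\le D\sum_iu_i^2\,\mathbb Es_i\tag1$$
for all instances, all such $z$ and all $u\in\mathbb R^l$. This is fractional log-concavity of $A$ in the sense of (Alimohammadi et al., 2021).

### 2.4 PERMANENT

The permanent of a non-negative matrix has an FPRAS (Jerrum et al., 2004). This covers instances with only linear words $\beta_{0i}+\beta_{1i}z$. For $l\ge m$, their value is $1/(l-m)!$ times the permanent of the matrix with $m$ rows $(w_{ji}\beta_{1i})_i$ and $l-m$ rows $(\beta_{0i})_i$.

The transition probabilities of our Markov chains are given by permanents. Estimating these to a sufficiently small inverse-polynomial error simulates polynomially many steps within any inverse-polynomial total variation distance. The chains are reversible with non-negative eigenvalues, and their stationary probabilities are at least $2^{-\mathrm{poly}}$. An inverse-polynomial spectral gap therefore gives a polynomial time sampler.

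### 2.5 MAXCUT

MAXCUT is APX-hard on cubic graphs (Alimonti and Kann, 2000). Thus, for some $\epsilon_0>0$, it is NP-hard to estimate the maximum cut of a cubic graph $(V,E)$ within $\epsilon_0|V|$.

## 3 Main Results

### 3.1 Two Tools

**Lemma 1** *An FPRAS for* SUM($\mathcal F$) *gives one for* PROBABILITY-3($\mathcal F$) *and* COUNT-3($\mathcal F$).

**Proof:** Alignments with $\phi_0=k$ are counted by replacing the null word with $k$ clones having $N(z)=z$ and multiplying by $\mathtt n(k|m-k)/k!$. Summing over $k$ gives $P(\mathbf f|\mathbf e)$.

Each count is a non-negative combination of the posterior probabilities of the events $a_j=i$ and $\phi_i=k$. The first event is imposed by zeroing the other weights of position $j$. For $i\geq 1$, the second is imposed by replacing $e_i$ with $k$ such clones and multiplying by $n_i(k)$. ■

The next lemma is the variance calculation behind localization schemes (Chen and Eldan, 2022). An observer learns about a finitely valued random variable $X$ through finitely many kinds of signal. Signal $\nu$ arrives at a bounded rate $\lambda_\nu$, which may depend on $X$, the time and earlier signals. A subscript $t$ denotes conditioning on the signals up to time $t$.

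**Lemma 2** *Suppose that at every time $t$, after every history and for all $u$,*
$$\operatorname{Var}_t\Big(\sum_\nu u_\nu\lambda_\nu\Big)\le L(t)\sum_\nu u_\nu^2\,\mathbb E_t\lambda_\nu .$$
*Then every function $\psi(X)$ satisfies $\mathbb E\operatorname{Var}_t\psi\ge e^{-\int_0^tL}\operatorname{Var}\psi$.*

**Proof:** In time $dt$, signal $\nu$ arrives with probability $\mathbb E_t\lambda_\nu\,dt$. By Bayes' rule it moves the mean of $\psi$ by $u_\nu=\operatorname{Cov}_t(\psi,\lambda_\nu)/\mathbb E_t\lambda_\nu$. Without a signal the mean moves by $O(dt)$. Hence
$$\frac d{dt}\mathbb E\operatorname{Var}_t\psi=-\mathbb ES,\qquad S=\sum_\nu u_\nu^2\,\mathbb E_t\lambda_\nu=\operatorname{Cov}_t\Big(\psi,\sum_\nu u_\nu\lambda_\nu\Big).$$
Cauchy–Schwarz gives $S^2\le L(t)\,S\operatorname{Var}_t\psi$. So $S\le L(t)\operatorname{Var}_t\psi$, and we integrate. ■

### 3.2 Log-Concave Families

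Assume $m\ge1$. Let $W_\phi$ be the weight matrix with column $i$ repeated $\phi_i$ times. Then $Z=\sum_\phi c(\phi)$, where
$$c(\phi)=\mathtt{perm}(W_\phi)\prod_in_i(\phi_i)$$
for $\phi\in\mathbb N^l$ with coordinate sum $|\phi|=m$, and $c=0$ elsewhere on $\mathbb Z^l$. Let $\mathbf 1_i$ be the $i$th unit vector.

We use three facts from (Brändén and Huh, 2020, Proposition 2.2 and Theorems 2.25 and 2.30).

- Products of non-negative linear forms are Lorentzian.
- A homogeneous polynomial $\sum_s\gamma(s)z^s/s!$ of degree $d\geq2$ with $\gamma\ge0$ is Lorentzian exactly when its support is M-convex and every matrix $(\gamma(y+\mathbf 1_i+\mathbf 1_k))_{ik}$, for $y\in\mathbb N^l$ with $|y|=d-2$, has at most one positive eigenvalue.
- Non-zero Lorentzian polynomials are log-concave on the positive orthant.

**Lemma 3** *Let all $n_i$ be log-concave and let $y\in\mathbb Z^l$. If $s\in\mathbb N^l$ has probabilities proportional to $c(y+s)/s!$, then $\operatorname{Var}(u\cdot s)\le\sum_iu_i^2\,\mathbb Es_i$.*

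**Proof:** Let $P(z)=\sum_sc(y+s)z^s/s!$. The Hessian of $\ln P$ at $(1,\dots,1)$ is $\operatorname{Cov}(s)-\operatorname{diag}(\mathbb Es)$, so it suffices to show that $P$ is Lorentzian. Degrees 0 and 1 are trivial.

The polynomial $\sum_\phi\mathtt{perm}(W_\phi)z^\phi/\phi!=\prod_j\sum_iw_{ji}z_i$ is Lorentzian. The support of $P$ arises from its support by intersection with a box and translation, so it is M-convex.

Now take $y'\in\mathbb Z^l$ with $|y'|=m-2$, and let $M=(c(y'+\mathbf 1_i+\mathbf 1_k))_{ik}$. If $y'_i<0$ or $n_i(y'_i)=0$ for some $i$, then $M$ vanishes outside one row and column, and has at most one positive eigenvalue. Otherwise $M$ is a positive multiple of $JHJ-J'$, where
$$H=(\mathtt{perm}\,W_{y'+\mathbf 1_i+\mathbf 1_k})_{ik},\qquad J=\operatorname{diag}\big(n_i(y_i'+1)/n_i(y_i')\big),$$
and $J'$ is diagonal. Log-concavity makes $J'$ non-negative. Since $H$ has at most one positive eigenvalue, so does $M$. ■

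The *exchange chain* has stationary law proportional to $c$. From $\phi$ it picks $i$ uniformly, sets $y=\phi-\mathbf 1_i$, and moves to $y+\mathbf 1_k$ with probability proportional to $c(y+\mathbf 1_k)$.

**Lemma 4** *If all $n_i$ are log-concave, the exchange chain has spectral gap at least $1/(32lm^2)$.*

**Proof:** Draw $\phi$ proportionally to $c$. Independently, let $s$ have independent Poisson coordinates of mean $x$. Put $V(x)=\mathbb E\operatorname{Var}(\psi(\phi)\mid\phi-s)$ and $x_0=16m^2$.

A unit shift moves a Poisson law of mean $x_0$ by at most $x_0^{-1/2}$ in total variation. So at $x=x_0$ the laws of $\phi-s$ given any two values of $\phi$ are within distance $1/2$. The chain that resamples $\phi$ given $\phi-s$ therefore has gap at least $1/2$. That is, $V(x_0)\ge\frac12\operatorname{Var}\psi$.

Starting from $x_0$, reveal $\phi-s$, and let each unit of $s$ disappear at rate 1, signalling its coordinate. At time $t$ the remaining vector $s$ is Poisson with mean $x=x_0e^{-t}$. The observer knows $y=\phi-s$, and the posterior of $s$ is the law in Lemma 3. Lemma 2 with $L=1$ gives $V(x)\ge(x/x_0)V(x_0)$.

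Finally, $|s|$ is determined by $y$ and is independent of $\phi$. Separating the cases $|s|=0$, $|s|=1$ and $|s|\ge2$ gives
$$V(x)\le lx\,\mathcal E(\psi)+(lx)^2\operatorname{Var}\psi,$$
where $\mathcal E$ is the Dirichlet form of the exchange chain. Dividing by $x$ and letting $x\to0$ yields $\mathcal E(\psi)\ge\operatorname{Var}\psi/(2lx_0)$. ■

A flow computation finds a starting state or shows that $Z=0$. We pass from sampling to counting as in (Jerrum et al., 1986). Fix $\phi_1,\phi_2,\dots$ in turn at an empirically most frequent value, and estimate its conditional probability, which is $\Omega(1/m)$. Point masses are log-concave, so Lemma 4 applies at every stage. The last term $c(\phi)$ needs one permanent. Linear words are also log-concave, so Lemma 1 gives

**Theorem 1** *If $\mathcal F$ is log-concave,* PROBABILITY-3($\mathcal F$) *and* COUNT-3($\mathcal F$) *have an FPRAS.*

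### 3.3 Families of Large Dispersion

We build a block of words with competing phases, and use the phases as the sides of a cut. This general plan follows (Sly, 2010) and (Goldberg and Jerrum, 2012).

An *emitter* is a word with a law $n\in\mathcal F$ together with $h$ positions, where $n(h)>0$. Each position is either aligned to this word with weight 1, or emitted and aligned elsewhere. The generating function of the number emitted is
$$Q(x)=\sum_{k=0}^h\binom hkg(h-k)x^k=h!\sum_{k=0}^hn(h-k)\frac{x^k}{k!}.$$
For $x>0$, consider the distribution proportional to the terms of $Q(x)$. We call its variance divided by its mean a *ratio* of the emitter.

**Lemma 5** *If $n$ is not log-concave, some emitter has a ratio $D'>1$.*

**Proof:** There is an $h$ such that either $n(h)n(h-2)>n(h-1)^2$, or $n(h)>0=n(h-1)$ and $n(h-k)>0$ for some $k\ge2$. In both cases $(\ln Q)''(x)>0$ for small $x>0$. The variance minus the mean equals $x^2(\ln Q)''(x)$. ■

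For the rest of this subsection, fix an emitter with mean $\mu$ and ratio $D'$, and assume
$$\frac1{D(\mathcal F)}+\frac1{D'}<1.\tag2$$

For a power series $B$ with non-negative coefficients that converges near 0, let
$$\sigma_B(r)=\inf_\zeta\big(\ln B(e^\zeta)-r\cdot\zeta\big).$$
Call $r$ *interior* if it lies in the relative interior of the convex hull of the support of $B$. We use the following standard facts on exponential families and large deviations (Barndorff-Nielsen, 1978), (Dembo and Zeitouni, 1998).

- **(a)** The function $\sigma_B$ is concave and upper semicontinuous. It is $-\infty$ outside the closed convex hull of the support, and $[z^k]B^T\le e^{T\sigma_B(k/T)}$.
- **(b)** For rational interior $r$, we have $T^{-1}\ln[z^{Tr}]B^T\to\sigma_B(r)$ along the multiples of some integer. This is the lattice form of Cramér's theorem: the limit exists by supermultiplicativity, is concave in $r$, and has conjugate $\ln B(e^\zeta)$.
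- **(c)** Let $\rho$ and $\Sigma$ be the mean and covariance given by the terms of $B(z)$, for a positive $z$ inside the domain of convergence. Then $\rho$ is interior, and $\sigma_B$ is smooth near $\rho$ on the affine hull of the support. Its second derivative at $\rho$ along $\Sigma u$ is $-u^{\mathsf T}\Sigma u$.

In particular, $\sigma_Q$ is finite and strictly concave on $[0,\deg Q]$, smooth inside it, and has inward slope $+\infty$ at both ends.

Consider an instance with $d$ distinguished words, called *ports*. Let $A$ be its series from Section 2.3 with all other variables set to zero. Given positive $\tau_1,\dots,\tau_d,b^*$ and $\theta\in\mathbb R^d$, define
$$\Phi_b(r)=\sigma_A(r)+\theta\cdot r+\sum_{i=1}^d\Big[r_i\ln r_i-r_i+\tau_i\,\sigma_Q\Big(\frac{r_i-b_i}{\tau_i}\Big)\Big],\qquad G(b)=\max_r\Phi_b(r),$$
where $b_1=b$ and $b_i=b^*$ for $i>1$. The function $\Phi_b$ is upper semicontinuous with bounded domain.

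**Lemma 6** *The instance, rational $\tau_i,b^*$ and $\theta$ can be chosen so that, for some $\xi_-<\xi_+$,*
$$G(b^*+\delta)=G(b^*)+\max(\xi_-\delta,\ \xi_+\delta)+o(\delta)\quad\text{as }\delta\to0.\tag3$$
*Moreover, at some point $\rho$ all arguments of $\sigma_A$ and $\sigma_Q$ in $\Phi_{b^*}$ are interior.*

**Proof:** Choose $D<D(\mathcal F)$ with $1/D+1/D'<1$. Some surplus, with mean $\rho$ and covariance $\Sigma$, satisfies $u^{\mathsf T}\Sigma u>D\sum_i\rho_iu_i^2$ for some $u$. By continuity its instance may be taken to have rational weights. Let the ports be the words with $\rho_i>0$.

If $\tau_i=\rho_i/\mu$ and $b_i=0$, then by (c) the $i$th bracket has second derivative $(1-1/D')/\rho_i>1/(D\rho_i)$ at $\rho_i$. Choose nearby rationals $\tau_i$ and a small rational $b^*>0$ that preserve this inequality and keep the arguments interior.

Let $\Delta=\Sigma u$. By Cauchy–Schwarz,
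$$\sum_i\frac{\Delta_i^2}{\rho_i}\ge\frac{(u^{\mathsf T}\Sigma u)^2}{\sum_i\rho_iu_i^2}>D\,u^{\mathsf T}\Sigma u .$$
Hence $\Phi_{b^*}$ has a positive second derivative at $\rho$ along $\Delta$. So $\rho$ is not a maximizer, whatever $\theta$ is.

The point $\rho$ is in the relative interior of the domain. So the concave envelope of $\Phi_{b^*}(r)-\theta\cdot r$, a function that does not depend on $\theta$, has a supergradient there. Take $\theta$ to be its negative. Then $\rho$ lies in the convex hull of the compact set $\mathcal M$ of maximizers of $\Phi_{b^*}$. Thus $\mathcal M$ has at least two points. Number the ports so that $r_1$ is not constant on $\mathcal M$.

At every $r\in\mathcal M$, all arguments of $\sigma_Q$ are interior. Otherwise, move a fraction $\epsilon$ of the way to $\rho$. A boundary term gains more than any constant multiple of $\epsilon$. The other $\sigma$ terms lose $O(\epsilon)$ by concavity, and the remaining terms are Lipschitz because $r_i\ge b^*$. This contradicts maximality.

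Near $\mathcal M$, therefore, $\partial_b\Phi_b(r)=-\sigma_Q'((r_1-b)/\tau_1)$ is continuous and strictly increasing in $r_1$. Let $\xi_-<\xi_+$ be its extreme values on $\mathcal M$ at $b=b^*$. Evaluating $\Phi_{b^*+\delta}$ on $\mathcal M$ gives "$\ge$" in (3).

By this bound and upper semicontinuity, maximizers $r_\delta$ of $\Phi_{b^*+\delta}$ accumulate only in $\mathcal M$ as $\delta\to0$. Since
$$G(b^*+\delta)-G(b^*)\le\Phi_{b^*+\delta}(r_\delta)-\Phi_{b^*}(r_\delta),$$
the mean value theorem gives "$\le$". ■

A *block* of size $T$ contains $T$ disjoint copies of this instance. A position *feeds* port $i$ if it has weight $e^{\theta_i}/T$ for word $i$ of every copy. For each $i$, the block also contains $\tau_iT$ emitters whose positions feed port $i$. For each $i>1$, it contains $b^*T$ further positions that only feed port $i$. Let $Z_T(b)$ be the value of the block when $bT$ outside positions are fed to port 1.

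**Lemma 7** *Uniformly for $b$ near $b^*$, $\ln Z_T(b)\le TG(b)+O(\ln T)$. For each rational $b$ near $b^*$ and each $\epsilon>0$, $\ln Z_T(b)\ge T(G(b)-\epsilon)$ for all large multiples $T$ of some integer.*

**Proof:** Group the alignments by the number $k_i$ of positions entering port $i$. This gives
$$Z_T(b)=\sum_k\big([z^k]A^T\big)\prod_{i=1}^dk_i!\Big(\frac{e^{\theta_i}}T\Big)^{k_i}[x^{k_i-b_iT}]Q^{\tau_iT}.$$
There are $O(T^d)$ non-zero terms. Fact (a) and Stirling's formula give the upper bound.

For the lower bound, move a maximizer of $\Phi_b$ slightly towards $\rho$, and then to a nearby rational point $r$ with all arguments interior. Concavity of the $\sigma$ terms and continuity in the interior keep the loss below $\epsilon/2$. Apply (b) to the term $k=Tr$. ■

**Lemma 8** *Under (2), there is a $c>1$ such that approximating* PROBABILITY-3($\mathcal F$) *within $c^m$ is NP-hard.*

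**Proof:** Let $(V,E)$ be a cubic graph and let $\kappa>0$ be a small rational. Give each vertex a block and $(b^*-3\kappa)T$ positions feeding its first port. Give each edge $2\kappa T$ positions feeding the first ports of both its ends.

Let $p_{vv'}=1-p_{v'v}$ be the fraction of the positions of edge $vv'$ that go to $v$. Then
$$Z=\sum_p\ \prod_{vv'\in E}\binom{2\kappa T}{2\kappa Tp_{vv'}}\prod_{v\in V}Z_T\Big(b^*+\kappa\sum_{v'\sim v}(2p_{vv'}-1)\Big).$$

We apply Lemma 7 and (3), writing the maximum in (3) as a choice of $\xi_v\in\{\xi_-,\xi_+\}$ at each vertex. Once the $\xi_v$ are fixed, the first-order terms separate over the edges. With $H$ the binary entropy in nats, edge $vv'$ contributes $\kappa$ times
$$\max_p\big[(\xi_v-\xi_{v'})(2p-1)+2H(p)\big]=2\ln2+2\ln\cosh\frac{\xi_v-\xi_{v'}}2 .$$

Put $\gamma=2\ln\cosh((\xi_+-\xi_-)/2)>0$. Given $\epsilon>0$, we can choose first $\kappa$ and then $T$, independently of the graph, so that
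$$\Big|\frac{\ln Z}T-|V|\,G(b^*)-2\kappa|E|\ln2-\kappa\gamma\operatorname{maxcut}(V,E)\Big|\le\epsilon\kappa|V|.\tag4$$
For the upper bound, the sum over $p$ has $(2\kappa T+1)^{|E|}$ terms, which costs $O(|V|\ln T/T)$. For the lower bound we keep one term. The optimal $p_{vv'}$ take only three values, which we round to rationals. Lemma 7 is then needed at only finitely many rational $b$.

Replacing each $e^{\theta_i}$ by a close enough rational preserves (4) with $2\epsilon$ in place of $\epsilon$. Take $\epsilon<\gamma\epsilon_0/4$. Since $m=O(|V|)$, an approximation of $Z$ within $c^m$, for $c$ close enough to 1, estimates the maximum cut within $\epsilon_0|V|$.

To obtain Model 3 parameters, make all words distinct and let the null word translate none of them. Take uniform distortion, and let $\mathtt t(f_j|e_i)$ be a small common multiple of $w_{ji}$. The remaining lexicon mass goes to a word outside $\mathbf f$. Then $P(\mathbf f|\mathbf e)$ is a known multiple of $Z$. ■

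An FPRAS for the counts would approximate $Z$: fix $a_1,a_2,\dots$ in turn at a nearly most probable value, and divide the weight of the final alignment by the estimated conditional probabilities. Together with Lemmas 5 and 8, this proves

**Theorem 2** *Suppose that $\mathcal F$ is not log-concave and $D(\mathcal F)=\infty$, or more generally that (2) holds for some emitter. Then approximating* PROBABILITY-3($\mathcal F$) *within $c^m$ is NP-hard for some $c>1$, and* COUNT-3($\mathcal F$) *has no FPRAS unless* NP = RP.

### 3.4 Smoothed Families of Finite Dispersion

Let $\mathcal F$ be smoothed with $D=D(\mathcal F)<\infty$. Constants in this subsection depend only on $K,R,D$. We write each word as a mixture of products of linear words and sample the mixture labels, using permanents to sum over alignments.

Inequality (1) only controls the words that have not been generated, so it does not directly bound the correlations between labels. We derive a bound $O(1/\delta)$ after perturbing the model by $\delta$, and then integrate over $\delta$. The last step is modelled on the treatment of the critical hard-core model in (Chen et al., 2025).

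**Lemma 9** *Inequality (1) also holds for extended instances, provided $z_i=0$ at the linear words.*

**Proof:** Take a law in $\mathcal F$ with maximum fertility $K'$, and force $K'-1$ positions to it. The word then accepts zero or one further position, with positive weights $g(K'-1)$ and $g(K')$. By rescaling its column we obtain any linear word with $\beta_0>0$, up to a constant factor. The case $\beta_0=0$ follows by continuity. ■

Fix an extended instance with $Z>0$. Let its ordinary words be $1,\dots,l$, with maximum fertilities $K_i$, and normalize so that $g_i(0)=1$. For $0\le q,k\le K_i$, define
$$h_{iq}(k)=k!\,[z^k](\eta+z)^q(1+\eta z)^{K_i-q}.$$
As $\eta\to0$, this tends to $q!$ if $k=q$ and to 0 otherwise. Hence for a small rational constant $\eta>0$,
$$g_i=\sum_qc_{iq}h_{iq},$$
where all $c_{iq}$ and $h_{iq}(k)$ lie between positive constants. A word with factor $h_{iq}$ is equivalent to $K_i$ linear clones.

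Next, for $0<\varepsilon\le1$, put
$$\tilde g_i(k)=\sum_{s\ge0}g_i(k+s)\frac{\varepsilon^s}{s!}=\sum_q\tilde c_{iq}h_{iq}(k).$$
There is a constant $C_0$, independent of $\varepsilon$, with $0\le\tilde g_i-g_i\le C_0\varepsilon g_i$. Fix a constant $\varepsilon$ so small that
$$C_0\varepsilon\le2^{-D-2}\quad\text{and}\quad|\tilde c_{iq}-c_{iq}|\le c_{iq}/4.\tag5$$

For $0<\delta\le1$, a *$\delta$-model* is a distribution on pairs $(\phi,s)$ obtained from the instance by making each ordinary word one of three kinds.

- A *labelled* word has factor $h_{iq}(\phi_i)$ for some $q$, and $s_i=0$.
- A *closed* word has factor $g_i(\phi_i)$, and $s_i=0$.
- An *open* word has factor $\delta^{\chi_i}g_i(\phi_i+s_i)\varepsilon^{s_i}/s_i!$, where $\chi_i$ is the indicator of $s_i>0$.

Summing over $s_i$ gives an open word the factor $g_i+\delta(\tilde g_i-g_i)$. Let $s'$ be obtained from $s$ by keeping each unit independently with probability $1/2$.

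**Lemma 10** *In every $\delta$-model, every function $\psi(\phi,s)$ satisfies $\operatorname{Var}\psi\le2^{D+1}\,\mathbb E\operatorname{Var}(\psi\mid s')$.*

**Proof:** First let $\delta=1$. Detect each unit of $s$ at rate 1, signalling its coordinate. At time $t$, the undetected units are distributed as the surplus of an extended instance. In that instance the detected units are forced positions, $z_i=\varepsilon e^{-t}$ at open words, and $z_i=0$ elsewhere. The signal rates are the undetected counts. Lemmas 9 and 2, at time $\ln2$, give
$$\operatorname{Var}\psi\le2^D\,\mathbb E\operatorname{Var}(\psi\mid s').\tag6$$

Apply this to $\psi=u\cdot\chi$, and predict $\chi_i$ by $1-(-1)^{s_i'}$. Given $s$, the prediction errors are independent. The error is zero if $s_i=0$ and a uniform sign otherwise. Hence every 1-model satisfies
$$\operatorname{Var}(u\cdot\chi)\le2^D\sum_iu_i^2\,\mathbb E\chi_i.\tag7$$

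Let $\Lambda(x)$ be the least constant that can replace $2^D$ in (7) for all $x$-models of our instance. There are finitely many such models, and the set of $i$ with $\mathbb E\chi_i>0$ does not depend on $x$. So $\Lambda$ is finite and continuous on $(0,1]$.

Now start from a $\delta$-model. Let each open word with $\chi_i=0$ signal at rate 1, after which it counts as closed. The posterior at time $t\le\ln(1/\delta)$ is an $x$-model with $x=\delta e^t$. In it, $\mathbb E\chi_i\le C_0\varepsilon x\le1/2$. The rates are $1-\chi_i$, so Lemma 2 applies with $L=2C_0\varepsilon x\Lambda(x)$.

Let $Y$ be the set of closed words when $x$ reaches 1. Since $dt=dx/x$, we obtain
$$\operatorname{Var}\psi\le e^{I(\delta)}\,\mathbb E\operatorname{Var}(\psi\mid Y),\qquad I(\delta)=2C_0\varepsilon\int_\delta^1\Lambda(x)\,dx.\tag8$$

Given $Y$ we have a 1-model. So (7) and (8) imply $\Lambda(\delta)\le2^De^{I(\delta)}$. By (5),
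$$\frac d{d\delta}e^{-I(\delta)}=2C_0\varepsilon\Lambda(\delta)e^{-I(\delta)}\le\frac12 .$$
As $I(1)=0$, it follows that $e^{I(\delta)}\le2$ for all $\delta$. Combine (8) with (6), and use $\mathbb E\operatorname{Var}(\psi\mid Y,s')\le\mathbb E\operatorname{Var}(\psi\mid s')$. ■

**Lemma 11** *In every $\delta$-model, for any functions $\psi_i$,*
$$\operatorname{Var}\Big(\sum_{i\ \mathrm{open}}\psi_i(\phi_i)\Big)\le O(1/\delta)\sum_i\|\psi_i\|_\infty^2 .$$

**Proof:** Given $\phi$, the $s_i'$ are independent, and the law of $s'_i$ depends only on $\phi_i$. For an open word and $1\le r\le K_i$, the probability $\Pr(s_i'=r\mid\phi_i=k)$ is $\Theta(\delta)$ if $r\le K_i-k$ and zero otherwise.

For $0\le k<K_i$ these probabilities form a triangular matrix of bounded size. Solving the corresponding system gives a function $\omega_i$ with $\omega_i(0)=0$, $\|\omega_i\|_\infty=O(\|\psi_i\|_\infty/\delta)$, and
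$$\mathbb E[\omega_i(s_i')\mid\phi]=\psi_i(\phi_i)-\psi_i(K_i).$$
This identity also holds when $\phi_i=K_i$, since both sides vanish.

Because $\Pr(s_i'>0\mid\phi)=O(\delta)$, we have $\mathbb E\,\omega_i(s_i')^2=O(\|\psi_i\|_\infty^2/\delta)$. Thus $\sum_i(\psi_i(K_i)+\omega_i(s_i'))$ predicts $\sum_i\psi_i(\phi_i)$ with mean square error $O(1/\delta)\sum_i\|\psi_i\|_\infty^2$. Now apply Lemma 10. ■

For a vector of labels $\alpha$, let $Z[\alpha]$ be the value of the instance with each $g_i$ replaced by $h_{i\alpha_i}$. Then
$$\pi(\alpha)=\frac{Z[\alpha]}{Z}\prod_ic_{i\alpha_i}$$
is a probability distribution. Changing one label changes $\pi$ by at most a constant factor. The *label chain* picks a word uniformly and resamples its label given the others.

**Lemma 12** *The label chain has spectral gap at least $l^{-O(1)}$.*

**Proof:** Assume $l\ge2$. Draw $(\phi,\alpha)$ jointly, giving word $i$ the factor $c_{i\alpha_i}h_{i\alpha_i}(\phi_i)$. Put $\delta=\min(t,1)$ and $c^t_{iq}=c_{iq}+\delta(\tilde c_{iq}-c_{iq})$.

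Let a word with label $q$ announce it, once, at rate $1-\frac d{dt}\ln c^t_{iq}$. By (5), this rate lies in $[2/3,4/3]$. The word is still silent at time $t$ with probability $e^{-t}c^t_{iq}/c_{iq}$.

In the posterior, a silent word therefore has a factor proportional to $c^t_{iq}h_{iq}(\phi_i)$. Its sum over $q$ is $g_i+\delta(\tilde g_i-g_i)$. So $\phi$ is distributed as in the $\delta$-model in which the silent words are open and the others are labelled.

Given $\phi$, the silent labels are independent, and each value has probability $\Omega(1)$. Each signal rate is a label indicator times a number in $[2/3,4/3]$. The law of total variance and Lemma 11 thus verify the hypothesis of Lemma 2 with $L=O(1/\delta)$. Cauchy–Schwarz also verifies it with $L=O(l)$.

Take $t=3\ln l$. Using the smaller of the two bounds, $\int_0^tL=O(\ln l)$. So for some constant integer $C_1$ and every $\psi(\alpha)$,
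$$\mathbb E\operatorname{Var}_t\psi\ge l^{-C_1}\operatorname{Var}\psi.\tag9$$

Let $U$ be the set of words still silent. Given $\alpha$, words belong to $U$ independently, each with probability at most $l^{-2}$. Hence $\Pr(|U|>C_1\mid\alpha)\le l^{-C_1-1}$. Histories with $|U|>C_1$ contribute to the left side of (9) at most
$$\mathbb E\big[(\psi-\mathbb E\psi)^2\,\mathbf 1_{|U|>C_1}\big]\le\tfrac12l^{-C_1}\operatorname{Var}\psi .$$
When $U=S$, the observer knows the labels $\alpha_{-S}$ outside $S$ and can predict $\psi$ by $\mathbb E[\psi\mid\alpha_{-S}]$. Therefore
$$\tfrac12l^{-C_1}\operatorname{Var}\psi\le\sum_{|S|\le C_1}\mathbb E\operatorname{Var}(\psi\mid\alpha_{-S}).$$

For $|S|\le C_1$, the conditional law of $\alpha_S$ is within a constant factor of the uniform product law. Comparison with that law bounds each summand by $O(1)\sum_{i\in S}\mathbb E\operatorname{Var}(\psi\mid\alpha_{-i})$. There are at most $(l+1)^{C_1}$ summands. Since the Dirichlet form of the chain is $l^{-1}\sum_i\mathbb E\operatorname{Var}(\psi\mid\alpha_{-i})$, the lemma follows. ■

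Each $Z[\alpha]$ involves only linear words and is a permanent up to a known factor. It is positive exactly when $Z$ is, so a matching computation decides whether $Z=0$. If not, we can sample from $\pi$.

To estimate $Z$, fix the labels one at a time and estimate each conditional probability, which is $\Omega(1)$. Fixing a label produces another extended instance, so Lemma 12 continues to apply. This yields $\pi(\alpha)$ for one $\alpha$, and one more permanent yields $Z$. By Lemma 1 we have

**Theorem 3** *If $\mathcal F$ is smoothed and $D(\mathcal F)<\infty$,* PROBABILITY-3($\mathcal F$) *and* COUNT-3($\mathcal F$) *have an FPRAS.*

### 3.5 The Dichotomies

**Lemma 13** *If $\mathcal F$ contains a slowly decaying law, or the uniform law on $\{0,\dots,k\}$ for infinitely many $k$, then $D(\mathcal F)=\infty$.*

**Proof:** The uniform law has variance-to-mean ratio $(k+2)/6$, which settles the second case.

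For the first, suppose $D=D(\mathcal F)<\infty$, and let $n\in\mathcal F$ have infinite support. A single word with $h$ forced positions has $A=N^{(h)}$. Its surplus has mean $\rho_h=zN^{(h+1)}(z)/N^{(h)}(z)$ and variance $\rho_h(1+\rho_{h+1}-\rho_h)$. Hence $\rho_h\le\rho_0+Dh$, and the Taylor series of $N$ at $z$ has radius at least $z/D$. The coefficients are non-negative, so $N$ converges on $[0,z+z/D)$. This holds for every $z$ below the radius of convergence, so $N$ is entire.

For $h=0$, inequality (1) says that $\ell(\zeta)=\ln N(e^\zeta)$ satisfies $\ell''\le D\ell'$. Hence $\ln N(z)=O(z^D)$ as $z\to\infty$. Taking $z=k^{1/D}$ in $n(k)\le N(z)z^{-k}$ gives $n(k)\le e^{O(k)}k^{-k/D}$. So $n$ is not slowly decaying. ■

Theorems 1–3 and Lemma 13 now give our main results.

**Theorem 4** *Let $\mathcal F$ be any smoothed family. If $\mathcal F$ is log-concave or $D(\mathcal F)<\infty$, then* PROBABILITY-3($\mathcal F$) *and* COUNT-3($\mathcal F$) *have an FPRAS. Otherwise, approximating* PROBABILITY-3($\mathcal F$) *within $c^m$ is NP-hard for some $c>1$, and neither problem has an FPRAS unless* NP = RP.

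**Theorem 5** *Let $\mathcal F$ contain a slowly decaying law, or the uniform law on $\{0,\dots,k\}$ for infinitely many $k$. If $\mathcal F$ is log-concave, both problems have an FPRAS. Otherwise, the hardness conclusions of Theorem 4 hold.*

## 4 Discussion

Log-concave distributions answer the request of Udupa and Maji for a usable restricted fertility model. They include the deterministic, binomial, Poisson and geometric laws, and negative binomials of shape at least one. The restriction also suits the M-step, which on a fixed finite interval is a convex program in the variables $\ln n(k)$. By Theorem 5 the class is maximal: adding any single law to it destroys approximability, unless NP = RP.

Bounded tables can be tractable without being log-concave. Suppose that every $N_i$ is a polynomial with no zero of positive real part. Then $D(\mathcal F)\le2$, by the following version of an argument of (Alimohammadi et al., 2021).

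Non-negative directional derivatives preserve non-vanishing on the product of right half-planes, unless they give the zero polynomial (Choe et al., 2004). So $A$ has no zeros there, and $\varphi_i=\partial_iA/A$ has non-negative real part. The Schwarz lemma, applied to $\zeta\mapsto\varphi_i(z_1\zeta^{\pm1},\dots,z_l\zeta^{\pm1})$, gives $\sum_kz_k|\partial_k\varphi_i|\le\varphi_i$ at positive $z$. Thus row $i$ of $\operatorname{Cov}(s)$ has absolute sum at most $2\mathbb Es_i$, which implies (1) with $D=2$.

This covers all smoothed tables of maximum fertility two, and those of maximum fertility three with $n(0)n(3)\le n(1)n(2)$. These particular cases also reduce to weighted perfect matchings in general graphs, but Theorem 3 needs only the permanent.

Hardness can often be certified by hand. The table $(0.45,0.05,0.05,0.45)$ has $D(\mathcal F)>2.25$, as a single word with $z=1/2$ shows. Its emitter with $h=3$ and $x=1$ has $D'>1.99$, so (2) holds.

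Tractability is a property of the whole family. The geometric law and the table $(1/4,1/4,1/2)$ are each approximable alone, but by Theorem 5 they are hard together.

The classification has three limits. First, it leaves open the families that have finite dispersion and are neither log-concave nor smoothed. Laws supported on the even numbers can give such families. Second, the criterion of Theorem 4 quantifies over all instances, and we give no procedure for deciding it. Third, the exponent of the running time in Theorem 3 depends on the family, and neither algorithm is proposed as a practical aligner.

## 5 Conclusions

The #P-hardness of Model 3 conceals a sharp division among fertility models. For smoothed tables, and for families containing a slowly decaying law, the E-step is either approximable to any accuracy by means of permanents, or the sentence probability is NP-hard to approximate even within an exponential factor. The main remaining question is whether finite dispersion gives an FPRAS without smoothing. By Theorems 1 and 2, a positive answer would extend Theorem 4 to every fertility model.

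## References

Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong. 2021. Fractionally Log-Concave and Sector-Stable Polynomials: Counting Planar Matchings and More. *Proceedings of STOC*.

P. Alimonti and V. Kann. 2000. Some APX-Completeness Results for Cubic Graphs. *Theoretical Computer Science*, 237:123–134.

O. Barndorff-Nielsen. 1978. *Information and Exponential Families in Statistical Theory*. Wiley.

P. Brändén and J. Huh. 2020. Lorentzian Polynomials. *Annals of Mathematics*, 192(3):821–891.

P. Brown, S. Della Pietra, V. Della Pietra, and R. Mercer. 1993. The Mathematics of Statistical Machine Translation: Parameter Estimation. *Computational Linguistics*, 19(2):263–311.

X. Chen, Z. Chen, Y. Yin, and X. Zhang. 2025. Rapid Mixing at the Uniqueness Threshold. *Proceedings of STOC*.

X. Chen and K. Liu. 2026. An FPRAS for Counting Common Bases of Two Matroids. arXiv:2610.06724.

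Y. Chen and R. Eldan. 2022. Localization Schemes: A Framework for Proving Mixing Bounds for Markov Chains. *Proceedings of FOCS*.

Z. Chen and Y. Gu. 2024. Fast Sampling of b-Matchings and b-Edge Covers. *Proceedings of SODA*.

Y.-B. Choe, J. Oxley, A. Sokal, and D. Wagner. 2004. Homogeneous Multivariate Polynomials with the Half-Plane Property. *Advances in Applied Mathematics*, 32:88–187.

A. Dembo and O. Zeitouni. 1998. *Large Deviations Techniques and Applications*. Springer.

L. Goldberg and M. Jerrum. 2012. Approximating the Partition Function of the Ferromagnetic Potts Model. *Journal of the ACM*, 59(5).

K. He, Z. Li, G. Qiu, and C. Zhang. 2025. FPTAS for Holant Problems with Log-Concave Signatures. *Proceedings of SODA*.

M. Jerrum, A. Sinclair, and E. Vigoda. 2004. A Polynomial-Time Approximation Algorithm for the Permanent of a Matrix with Nonnegative Entries. *Journal of the ACM*, 51(4):671–697.

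M. Jerrum, L. Valiant, and V. Vazirani. 1986. Random Generation of Combinatorial Structures from a Uniform Distribution. *Theoretical Computer Science*, 43:169–188.

C. McQuillan. 2013. Approximating Holant Problems by Winding. arXiv:1301.2880.

OpenAI. 2026a. A Fully Polynomial Randomized Approximation Scheme for Perfect Matchings in General Graphs. Preprint, github.com/openai/math.

OpenAI. 2026b. Approximate Counting of Common Bases of Two Matroids. Preprint, github.com/openai/math.

A. Sly. 2010. Computational Transition at the Uniqueness Threshold. *Proceedings of FOCS*.

D. Sontag and D. Roy. 2011. Complexity of Inference in Latent Dirichlet Allocation. *Proceedings of NIPS*.

R. Udupa and H. Maji. 2006. Computational Complexity of Statistical Machine Translation. *Proceedings of EACL*.
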